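# A Short Proof of Almost Optimal Exploration in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit best-arm identification with a prescribed confidence $1-\delta$. Karnin, Koren and Somekh showed that $O\big(\sum_{i\ge2}\Delta_i^{-2}\log(\frac1\delta\log\frac1{\Delta_i})\big)$ pulls suffice, where the $\Delta_i$ are the unknown gaps. We give a one-page proof of this bound, using Hoeffding's inequality at fixed sample sizes and one application of Markov's inequality. The algorithm repeatedly selects the arm with the highest optimistic estimate, and stops if that arm is also strictly the most sampled. The key observation is that the output arm was necessarily the first to reach its sample size, so no union bound over arms is needed. We also give a short, self-contained proof of the same guarantee for the original algorithm.

## 1. Introduction

In best-arm identification, a player samples from $n$ unknown reward distributions, called arms, and must eventually name the one with the largest mean. In the fixed confidence setting she may err with probability $\delta$ and wants to draw few samples.

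The obvious analysis makes the estimates of all arms accurate at once, and so pays a factor $\log n$. The main theorem of Karnin et al. (2013, Theorem 3.1) removes this factor and leaves only a doubly-logarithmic overhead in the gaps. The earlier proofs we know need a separate device to do this: either a selection subroutine with its own analysis, or a union bound weighted by the ranks of the arms.

We show that with a suitable stopping rule neither is needed. The resulting proof gives the same bound in the same model, for every $\delta\in(0,1)$, with an algorithm that knows nothing about the gaps.

### 1.1. Previous Work

Even-Dar et al. (2006) analyzed Median Elimination, which finds a nearly best arm without a $\log n$ overhead. The Exponential-Gap Elimination algorithm of Karnin et al. (2013) calls it in every round to obtain a reference arm. Their analysis groups the arms by gap and follows the size of each group through the rounds. We keep their geometric accuracy levels (see also Auer & Ortner, 2010) and their idea of trusting one reference estimate per level.

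The closest work, and the simplest alternative proof we know, is the analysis of lil'UCB by Jamieson et al. (2014). We take three ideas from it:

- inflating the confidence bonus;
- stopping according to pull counts;
- bounding the pulls of each suboptimal arm by a function of its own rewards.

Their rule stops when one count exceeds a multiple of the *sum* of the others. Its correctness proof uses confidence $\delta^{i-1}$ for the arm of rank $i$, together with a concentration argument over the $i-1$ better arms.

Zhang & Ying (2023) stop when one count exceeds the *maximum* of the others by a factor that grows with a time horizon. Ours is a constant-factor rule of this kind. Inflated bonuses are also studied by Degenne et al. (2019), and Li et al. (2025) return the most sampled arm under a fixed budget. LUCB++ (Simchowitz et al., 2017) is another simple algorithm, but its bound has an extra term $(\min_{i\ge 2}\Delta_i)^{-2}\log n$.

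Sharper bounds were proved by Chen & Li (2015) and, in resolving the gap-entropy conjecture, by Aronow et al. (2026) and Yao et al. (2026). These proofs are much longer and retain a Median Elimination subroutine. To our knowledge, the first-arrival argument described next is new.

### 1.2. Overview of Our Approach

Each arm climbs through levels $r=1,2,\dots$. At level $r$, a fresh batch of pulls gives it an index that should exceed its mean by between $3^{-r}$ and $3^{-(r-1)}$. These ranges are disjoint and decrease with $r$. So if a suboptimal arm stands at a higher level than the best arm, and both indices are accurate, the best arm has the larger index.

The algorithm always promotes the arm of largest index, and stops if that arm is alone on the highest level. The answer is then correct provided that two indices are accurate: that of the best arm and that of the output.

The output is chosen adaptively, which would normally force a union bound over arms. But an arm that is alone on its level was the *first* to arrive there, and the first arrival is determined before any batch of that level has been seen. Its batch is therefore as reliable as the batch of a fixed arm. Errors in all other batches affect only the number of pulls, and we bound their effect in expectation.

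## 2. Background and Statement of Our Results

There are $n\ge2$ arms. Each pull of arm $i$ returns an independent sample from a fixed distribution on $[0,1]$ with mean $p_i$. The best arm is unique, and in the analysis we call it arm $1$. Thus $\Delta_i:=p_1-p_i>0$ for $i\ge2$. Given $\delta\in(0,1)$, put

$$
B:=\sum_{i=2}^n\frac1{\Delta_i^2}\log\Big(\frac1\delta\log\frac1{\Delta_i}\Big).
$$

As usual in such bounds, $\log x$ stands for $\max\{1,\ln x\}$. All implied constants are absolute.

Theorem 3.1 shows that with probability at least $1-\delta$, the best arm is identified within $O(B)$ pulls. Its proof is entirely contained in Section 3. Theorem 4.1 gives the same guarantee for Exponential-Gap Elimination itself, which is the form in which Karnin et al. state it. Table 1 compares the proofs.

| Proof | Concentration | Avoiding the union bound over arms | Counting pulls |
|---|---|---|---|
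| Karnin et al. (2013) | Hoeffding | Median Elimination in every round | Markov for each gap group and round |
| Jamieson et al. (2014) | Finite law of the iterated logarithm | Rank-dependent confidences, concentration over arms | Inverting the confidence width, sub-exponential tail bound |
| Section 3 | Hoeffding | First arrival at each level | Markov, once |

*Table 1. Ingredients of three proofs of the bound $O(B)$.*

### 2.1. Hoeffding's Inequality

Apart from Markov's inequality, this is the only result we use without proof.

**Lemma 2.1** (Hoeffding, 1963). *Let $\bar X$ be the average of $m$ independent random variables with mean $\mu$ and values in an interval of length $b$. For $x>0$, each of the events $\bar X\ge\mu+x$ and $\bar X\le\mu-x$ has probability at most $\exp(-2mx^2/b^2)$.*

## 3. Fixed Confidence Setting

Each arm $i$ carries a *level* $r_i$, initially $0$, and an *index* $u_i$. The batch size at level $r\ge1$ is

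$$
t_r=9^r\,\lceil\ln(10r/\delta)\rceil .
$$

To *promote* arm $i$ means to increase $r_i$ by one, pull the arm $t_{r_i}$ times, and set

$$
u_i\leftarrow(\text{average of these new rewards})+2\cdot3^{-r_i}.
$$

> **Algorithm 1** LONE LEADER
>
> **input** confidence $\delta$
>
> 1. Promote every arm once.
> 2. Select an arm $i$ with the largest index, breaking ties by any fixed rule.
> 3. If $r_i>r_j$ for all $j\ne i$, **output** $i$ and halt. Otherwise promote $i$ and return to step 2.

**Theorem 3.1.** *With probability at least $1-\delta$, Algorithm 1 halts after $O(B)$ pulls and outputs the best arm.*

For the analysis, draw in advance an independent batch of $t_r$ rewards for every arm $i$ and level $r$. The algorithm opens batch $(i,r)$ when it promotes $i$ to level $r$. Call the batch *good* if its average differs from $p_i$ by less than $3^{-r}$, and *bad* otherwise. A good batch produces an index with

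$$
p_i+3^{-r}<u_i<p_i+3^{-(r-1)}. \tag{1}
$$

By Lemma 2.1,

$$
\Pr[(i,r)\text{ is bad}]\le2\Big(\frac{\delta}{10r}\Big)^2\le\frac{\delta}{50r^2}. \tag{2}
$$

The ceiling in $t_r$ is at least $3$, and it grows by $0$ or $1$ from one level to the next. Hence

$$
9t_r\le t_{r+1}\le12t_r. \tag{3}
$$

The first lemma secures two batches per level.

**Lemma 3.2.** *With probability at least $1-\delta/10$, every batch of arm $1$ is good, and so is the first batch opened at each level that the algorithm reaches.*

*Proof.* Until the algorithm first opens a batch of level $r$, it has seen only batches of lower levels. These lower batches therefore determine whether level $r$ is ever reached, and which arm reaches it first. They are independent of the batches of level $r$. Conditioning on them and applying (2), the probability that level $r$ is reached and its first batch is bad is at most $\delta/(50r^2)$. Adding the batches of arm $1$, the total failure probability is at most $2\sum_{r\ge1}\delta/(50r^2)<\delta/10$. □

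For $i\ge2$, let $s_i=1+\lceil\log_3(1/\Delta_i)\rceil$, so that $3^{-(s_i-1)}\le\Delta_i$. Let $\ell_i$ be the least $r\ge s_i$ for which batch $(i,r)$ is good. The second lemma says that waiting for these batches costs little.

**Lemma 3.3.** *With probability at least $1-\delta/3$, we have $\sum_{i\ge2}t_{\ell_i}\le2\sum_{i\ge2}t_{s_i}$.*

*Proof.* The event $\ell_i\ge s_i+k$ requires $k$ specified independent batches to be bad, so it has probability at most $(\delta/50)^k$. In particular, $\ell_i$ is almost surely finite. Since $t_{s_i+k}\le12^kt_{s_i}$,

$$
\mathbf E[t_{\ell_i}-t_{s_i}]\le t_{s_i}\sum_{k\ge1}\Big(\frac{12\delta}{50}\Big)^k\le\frac\delta3\,t_{s_i}.
$$

Apply Markov's inequality to the nonnegative variable $\sum_{i\ge2}(t_{\ell_i}-t_{s_i})$. □

*Proof of Theorem 3.1.* With probability at least $1-\delta$ the conclusions of both lemmas hold, and we assume that they do. By (1), at all times after step 1 we have $u_1>p_1+3^{-r_1}$.

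*Number of pulls.* If an arm $i\ge2$ reaches level $\ell_i$, then (1) gives

$$
u_i<p_i+\Delta_i=p_1<u_1,
$$

so it is never selected again. Thus $r_i\le\ell_i$ throughout. Step 3 promotes arm $1$ only when another arm stands at least as high, so $r_1\le1+\max_{i\ge2}\ell_i$. All levels are bounded, and so the algorithm halts.

By (3), an arm at level $r$ has been pulled at most $\frac98t_r$ times. The total number of pulls is therefore at most

$$
\frac98\Big(\sum_{i\ge2}t_{\ell_i}+12\max_{i\ge2}t_{\ell_i}\Big)
\le30\sum_{i\ge2}t_{s_i}
\le30\sum_{i\ge2}\frac{81}{\Delta_i^2}\Big\lceil\ln\frac{10s_i}{\delta}\Big\rceil=O(B).
$$

*Correctness.* Suppose the output is $i\ne1$. No other arm has reached level $r_i$, so batch $(i,r_i)$ was the first one opened at that level, and it is good. Since $r_1\le r_i-1$, (1) gives

$$
u_i<p_i+3^{-(r_i-1)}<p_1+3^{-r_1}<u_1 .
$$

This contradicts the selection of $i$ in step 2. □

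## 4. The Original Algorithm

The sample complexity bound is now proved. This section is for the reader who wants it for the particular algorithm of Karnin et al. (2013). There, Lemma 3.3 replaces the analysis by gap groups.

> **Algorithm 2** EXPONENTIAL-GAP ELIMINATION (Karnin et al., 2013)
>
> Let $S_1$ contain all arms. For $r=1,2,\dots$, while $|S_r|>1$:
>
> 1. Put $\varepsilon_r=2^{-r}/4$, $\delta_r=\delta/(50r^3)$ and $\tau_r=\lceil2\varepsilon_r^{-2}\ln(2/\delta_r)\rceil$.
> 2. For each $i\in S_r$, let $\hat p_i^r$ be the average of $\tau_r$ new pulls.
> 3. Using separate pulls, compute $i_r=\mathrm{ME}(S_r,\varepsilon_r/2,\delta_r)$.
> 4. Put $S_{r+1}=\{i\in S_r:\hat p_i^r\ge\hat p_{i_r}^r-\varepsilon_r\}$.
>
> **output** the remaining arm

Here $\mathrm{ME}(S,\varepsilon,\gamma)$ is Median Elimination. It runs phases $k=1,2,\dots$ until one arm is left. With $\eta_k=\frac\varepsilon3(\frac34)^k$ and $\gamma_k=\gamma/2^k$, phase $k$ pulls each remaining arm $\lceil4\eta_k^{-2}\ln(3/\gamma_k)\rceil$ times. It keeps the half with the highest averages, rounded up.

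**Theorem 4.1.** *With probability at least $1-\delta$, Algorithm 2 halts after $O(B)$ pulls and outputs the best arm.*

The guarantee for the subroutine and its proof are due to Even-Dar et al. (2006). We include them for completeness.

**Lemma 4.2.** *For $\varepsilon,\gamma\in(0,1)$, $\mathrm{ME}(S,\varepsilon,\gamma)$ makes $O(|S|\varepsilon^{-2}\log(1/\gamma))$ pulls. With probability at least $1-\gamma$, its output has mean at least $\max_{i\in S}p_i-\varepsilon$.*

*Proof.* Condition on the arms entering phase $k$, and let $a$ be a best one among them. Call $j$ *misleading* if $p_j<p_a-\eta_k$ and yet its average is at least that of $a$. By Lemma 2.1 applied to differences of rewards, each arm is misleading with probability at most $\gamma_k/2$.

If the best remaining mean drops by more than $\eta_k$ in this phase, then every retained arm is misleading. At least half the arms are retained, so by Markov's inequality this has probability at most $\gamma_k$. The accuracy claim follows from $\sum_k\eta_k=\varepsilon$ and $\sum_k\gamma_k=\gamma$.

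If phase $k$ is run, it involves at most $4|S|/2^k$ arms. The cost is thus $O\big(|S|\varepsilon^{-2}\sum_k(8/9)^k(k+\log(1/\gamma))\big)$, as claimed. □

*Proof of Theorem 4.1.* Draw the batches of step 2 in advance, and now call $(i,r)$ good if $|\hat p_i^r-p_i|<\varepsilon_r/2$. By Lemma 2.1, it is bad with probability at most $\delta_r$. For $i\ge2$, let $s_i$ be the least $r\ge1$ with $4\varepsilon_r\le\Delta_i$, and define $\ell_i$ from $s_i$ as before.

The proof of Lemma 3.3 used only that batches are independent, that each is bad with probability at most $\delta/50$, and that consecutive batch sizes have ratio in $[1,12]$. All three hold here. Hence $\sum_{i\ge2}\tau_{\ell_i}\le2\sum_{i\ge2}\tau_{s_i}=O(B)$, except with probability $\delta/3$.

The arm $i_r$ is chosen independently of the step 2 batches of round $r$. So, except with probability $3\sum_r\delta_r<\delta/10$, in every executed round the call to ME succeeds and the batches $(1,r)$ and $(i_r,r)$ are good.

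Assume that neither exception occurs. Then arm $1$ is never removed, because

$$
\hat p_1^r>p_1-\varepsilon_r/2\ge p_{i_r}-\varepsilon_r/2>\hat p_{i_r}^r-\varepsilon_r .
$$

Consequently $p_{i_r}\ge p_1-\varepsilon_r/2$, and the threshold in step 4 exceeds $p_1-2\varepsilon_r$. An arm $i\ge2$ that is present in round $r=\ell_i$ has $\hat p_i^r<p_1-4\varepsilon_r+\varepsilon_r/2$, and is removed. The algorithm therefore halts and outputs arm $1$.

Since $|S_r|\ge2$, round $r$ costs $O(|S_r\setminus\{1\}|\,\tau_r)$ pulls, including the call to ME. As $\tau_r$ grows geometrically, the total is $O(\sum_{i\ge2}\sum_{r\le\ell_i}\tau_r)=O(\sum_{i\ge2}\tau_{\ell_i})=O(B)$. □

The PAC variant (Karnin et al., 2013, Theorem 3.2) follows as well. Given $\varepsilon\in(0,1]$, let $R$ be the least $r\ge1$ with $4\varepsilon_r\le\varepsilon$, and halt with output $i_R$ if round $R$ is reached. Repeat the proof with $\min\{s_i,R\}$ in place of $s_i$. It yields an $\varepsilon$-optimal arm, with $\max\{\Delta_i,\varepsilon\}$ in place of $\Delta_i$ in the bound.

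## 5. Summary and Discussion

We proved the fixed confidence bound of Karnin et al. with no subroutine, no grouping or ranking of arms, and no maximal inequality. Correctness depends on two batches per level: that of the best arm and that of the first arrival. All other errors are paid for by one geometric series. The doubly-logarithmic term comes from spreading the confidence over levels, which costs $\ln s_i$ at the level $s_i\approx\log_3(1/\Delta_i)$ where arm $i$ falls behind.

Like the original theorem, ours bounds the number of pulls with high probability, and we have not optimized constants. We do not address the separate fixed budget result of Karnin et al. It would be interesting to know whether first arrivals can also replace Median Elimination in the proofs of the sharper gap-entropy bounds.
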